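\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\peak}{\mathsf{peak}}
\newcommand{\tail}{\mathsf{tail}}
\DeclareMathOperator{\diag}{diag}

\title{How Many Entries Does Sparse Attention Need?\\
The Exact Exponent of $n^C$-Sparsity for Arbitrary Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Top-$k$ sparse attention keeps the $k$ largest entries in each row of the attention matrix and renormalizes them. Deng, Song, Xiong and Yang showed that, on independent bounded inputs of length $n$, a window $k=n^C$ has vanishing entrywise error when a weight norm $R$ is $o(\sqrt{\log n})$. In that regime every attention weight is at most $n^{-1+o(1)}$. For inputs with i.i.d.\ entries, we {\bf remove the condition on the weights and determine the exact exponent}.
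\begin{itemize}
\item For every entry law $\mu$ with a finite moment generating function, the worst-case probability that a row has a large off-diagonal error, over all dimensions and all queries, is $n^{-\theta_\mu(C)+o(1)}$. We give a formula for $\theta_\mu$.
\item For Gaussian, Rademacher and uniform entries, all off-diagonal errors of self-attention vanish, for any weights in any dimension, when $C>2\sqrt2-2\approx0.828$. This fails for every $C<2\sqrt2-2$. In dimension $o(\log n)$, every $C>0$ suffices, and the diagonal is covered too.
\item Under the original assumptions, the error bound for a single row holds with $\log k$ in place of $\log n$.
\end{itemize}
\end{abstract}

\section{Introduction}

Attention \cite{vsp17} compares each of $n$ tokens with every other token, so its cost grows quadratically in $n$. Sparse attention \cite{cgrs19,kkl20} lets each query use only some of the keys. Its basic mathematical model keeps the $k$ largest scores in each row and applies the softmax to those alone.

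Deng, Song, Xiong and Yang \cite{dsxy24} studied this model for an input $X\in\R^{n\times d}$ with independent entries bounded by $B$. Write $W=W_QW_K^\top/\sqrt d$ and $R=B^2\|W\|_F$. Their Theorem 4.3 bounds all but $k$ attention weights of a row by $n^{-1}\exp(O(R)\sqrt{\log(nd/\delta)})$, with probability $1-\delta$. From it they derive
\begin{align}\label{eq:source}
\|D_{\rm spar}^{-1}A_{\rm spar}-D^{-1}A\|_\infty\le\frac1k\exp\big(O(R)\sqrt{\log(nd/\delta)}\big),
\end{align}
and conclude in their Theorem 6.1 that $k=n^C$ suffices for every $C\in(0,1)$.

This conclusion uses $R=o(\sqrt{\log n})$. In that range the same argument bounds every attention weight by $n^{-1+o(1)}$. A head that puts substantial weight on a particular token is therefore not covered. This leads to our question:
\begin{center}
{\it Which window size is large enough for every choice of the weights?}
\end{center}

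It is not obvious that any $C<1$ will do. Suppose one score in a row equals $y\log n$, with $C<y<1$, and the others are zero. Exact attention gives that entry weight close to $0$, while top-$n^C$ attention gives it weight close to $1$. We determine how often a random input can be made to produce such a row.

{\bf Our Contributions.}
\begin{itemize}
\item For i.i.d.\ entries, we prove an $n^C$-sparsity theorem with {\bf no condition on the weights}. It is governed by an explicit exponent $\theta_\mu(C)$ of the entry law (Section~\ref{sec:upper}).
\item We prove that this exponent is optimal for every entry law with a finite moment generating function. The lower bound uses the same norm as the upper bound (Section~\ref{sec:lower}).
\item We evaluate the critical value of $C$. It is $2\sqrt2-2$ for Gaussian, Rademacher and uniform entries, and we characterize the laws for which it is below $1$. With the diagonal masked and a value matrix of large stable rank, the same threshold governs the attention output (Section~\ref{sec:value}).
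\item Under the assumptions of \cite{dsxy24}, we remove $n$ from the error bound for a single row. We also show that a window of $\exp(\Omega(R\sqrt{\log n}))$ can be necessary for all rows together (Section~\ref{sec:bounded}).
\end{itemize}

\section{Related Work}

\paragraph{Guarantees for Sparse Attention.}
The closest work is \cite{dsxy24}. Besides Eq.~\eqref{eq:source}, it gives a lower bound for $k=o(\log n)$ in the Frobenius norm. Tzachristas et al.\ \cite{tdt25} identify the total variation error of top-$k$ attention with the discarded mass. They bound it by score gaps and evaluate it for Gaussian scores of fixed variance. Yang and Li \cite{yl26} give count bounds for sub-Gaussian scores of fixed scale, and mass bounds under conditions on the sorted scores. They also analyze a planted token that has substantial top-$k$ weight and negligible exact weight. The same configuration drives our lower bound, where it arises as a large deviation of i.i.d.\ scores.

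These guarantees either restrict the scale of the scores or are conditional on the realized row. We know of no earlier bound for top-$n^C$ attention that is uniform in the weights. Sampling estimators such as \cite{li26} use a different operator, and our lower bounds do not apply to them.

\paragraph{Softmax of Random Scores.}
A softmax row with i.i.d.\ scores is an instance of Derrida's random energy model \cite{der81}. Its freezing transition has been applied to attention in \cite{gg25,yan26}. The latter treats Gaussian tokens in fixed dimension at every score strength, with pooled outputs as its subject. We choose a reference temperature by relative entropy, in the spirit of Chatterjee and Diaconis \cite{cd18}, who relate relative entropy to the sample size of importance sampling. Section~\ref{sec:bounded} uses a first-passage argument of the kind introduced by Hoffmann-J{\o}rgensen \cite{hj74}.

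\section{Preliminary}

We write $L:=\log n$. For a vector or matrix, $\|\cdot\|_\infty$ is the largest absolute entry. For a matrix, $\|\cdot\|$ is the operator norm. The tokens $x_1,\dots,x_n\in\R^d$ are the rows of $X$.

{\bf Assumption.} We use two input models.
\begin{itemize}
\item {\bf (IID)} The entries of $X$ are i.i.d.\ with a fixed law $\mu$ that is not a point mass, and $\Lambda(t):=\log\E_{\xi\sim\mu}[e^{t\xi}]$ is finite for all $t\in\R$. Every nondegenerate bounded or Gaussian law qualifies.
\item {\bf (BD)} The entries of $X$ are independent and lie in $[-B,B]$. This is the model of \cite{dsxy24}, conditioned on its boundedness event.
\end{itemize}

{\bf Attention Computation.} The matrix $W=W_QW_K^\top/\sqrt d$ is deterministic. Both $W$ and $d$ may depend on $n$.

\begin{definition}[Attention]
The scores are $s_{ij}:=\langle q_i,x_j\rangle$. In \emph{self-attention}, $q_i:=W^\top x_i$. With \emph{prescribed queries}, as in cross-attention, the $q_i\in\R^d$ are deterministic. Let $A_{i,j}:=e^{s_{ij}}$ and $D:=\diag(A{\bf 1}_n)$. The attention matrix is $D^{-1}A$. The output is $D^{-1}AV$, where $V:=XW_V$.
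\end{definition}

The diagonal is \emph{masked} if every $s_{ii}$ is replaced by $-\infty$. Unless stated otherwise, our results hold both with and without this mask.

\subsection{Sparse Attention and Its Error}

\begin{definition}[Sparse attention]
Let $2\le k\le n-1$. Form $A_{\rm spar}$ by keeping $k$ largest entries in each row of $A$, with ties broken arbitrarily, and setting the others to zero. Let $D_{\rm spar}:=\diag(A_{\rm spar}{\bf 1}_n)$ and
\[
\Delta:=D_{\rm spar}^{-1}A_{\rm spar}-D^{-1}A,\qquad \err_i:=\max_{j\ne i}|\Delta_{i,j}|.
\]
\end{definition}

With the diagonal masked, $\|\Delta\|_\infty=\max_i\err_i$. Following \cite{dsxy24}, a probability vector is \emph{$(\epsilon,k)$-sparse} if at most $k$ of its entries exceed $\epsilon$.

{\bf Problem Definition: A Window for All Weights.} Find the exponents $C$ for which the window $k=\lceil n^C\rceil$ makes $\max_i\err_i$ tend to zero in probability, uniformly over the dimension and the weights or queries.

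\subsection{The Exponent of an Entry Law}

\begin{definition}\label{def:theta}
Under (IID), let $H(t):=t\Lambda'(t)-\Lambda(t)$, which is positive for $t\ne0$. Define
\begin{gather*}
g_t(\lambda):=\frac{\Lambda(\lambda t)-\lambda\Lambda(t)}{H(t)},\qquad G(\lambda):=\sup_{t\ne0}g_t(\lambda),\\
\theta_\mu(C):=\sup_{\lambda\ge1}\big\{\lambda-1-(1-C)G(\lambda)\big\}\qquad(0\le C<1).
\end{gather*}
The \emph{critical exponent} is $C_\mu:=\inf\{C:\theta_\mu(C)>1\}$, with $C_\mu:=1$ if this set is empty.
\end{definition}

Let $\mu_t$ be the law with density proportional to $e^{t\xi}$ with respect to $\mu$. Then $H(t)$ is the relative entropy of $\mu_t$ from $\mu$, and the numerator of $g_t(\lambda)$ is $\lambda-1$ times their R\'enyi divergence of order $\lambda$. By Fact~\ref{fac:theta}, $\theta_\mu(C)>1$ for $C>C_\mu$ and $\theta_\mu(C)<1$ for $C<C_\mu$.

\section{Theoretical Insight I: Attention is \texorpdfstring{$n^C$}{n\^{}C}-Sparse for Arbitrary Weights}\label{sec:upper}

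Our main theorem has no dependence on $R$.

\begin{theorem}\label{thm:upper}
Assume (IID). Fix $C\in(0,1)$ and $0<\theta<\theta_\mu(C)$. There are $c>0$ and $n_0$, depending only on $(\mu,C,\theta)$, such that the following holds for all $n\ge n_0$, all $k\ge n^C$, all $d$, and all weights $W$ or prescribed queries.
\begin{itemize}
\item {\bf Part 1.} For each row $i$, $\Pr[\err_i>n^{-c}]\le2n^{-\theta}$. In particular, if $C>C_\mu$, we may take $\theta>1$, and then
\[
\Pr\big[\max_i\err_i\le n^{-c}\big]\ge1-2n^{1-\theta}=1-o(1).
\]
\item {\bf Part 2.} Suppose $d\le\alpha\log n$, where $0<\alpha\le1+\theta$ and $\gamma:=\theta-\alpha\log\frac{2e(1+\theta)}{\alpha}>0$. Then $\|\Delta\|_\infty\le n^{-c}$ with probability at least $1-2n^{-\gamma}$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch of Theorem~\ref{thm:upper}]
The error of a row is at most its largest sparse weight, which we call the \emph{peak}. It is also at most the discarded mass, which we call the \emph{tail}. Scaling the scores up raises the peak and lowers the tail. It therefore suffices to find one scale at which both are small. We take a scale slightly above the one at which the tilted score law has relative entropy $(1-C)\log n$. There the tail is small with overwhelming probability, and $G$ bounds the chance of a score large enough to spoil the peak. Appendix~\ref{app:upper} has the full proof.
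\end{proof}

{\bf Discussion.} For $d=o(\log n)$, Part 2 applies whenever $\theta_\mu(C)>0$. By Theorem~\ref{thm:value}, this holds for every $C\in(0,1)$ if the entries are Gaussian, uniform or finitely supported. For these inputs the error in Eq.~\eqref{eq:source} vanishes for every $C>0$, however large $R$ is. In high dimension, the diagonal has to be excluded (Proposition~\ref{pro:examples}).

\section{Theoretical Insight II: The Exponent Cannot Be Improved}\label{sec:lower}

Call row $i$ \emph{lost} if $\err_i\ge1-2/\log n$. This is nearly the largest possible error.

\begin{theorem}\label{thm:lower}
Assume (IID). Fix $C\in(0,1)$, let $k\le\lceil n^C\rceil$, and let $n$ be large.
\begin{itemize}
\item {\bf Part 1.} Fix $\theta>\theta_\mu(C)$. There is a prescribed query in dimension $O(\log n)$ whose row is lost with probability at least $n^{-\theta}$. If $\theta<1$, there are prescribed queries in dimension $O(n\log n)$ for which at least $n^{1-\theta}/2$ rows are lost with probability $1-o(1)$.
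\item {\bf Part 2.} Let $\mu$ be sub-Gaussian, and fix $\theta$ with $\frac{C^2}{4(1-C)}<\theta<1$. For every $d\ge4\lceil\log^3n\rceil$, there is a $W$ for which at least $n^{1-\theta}$ rows of self-attention are lost with probability $1-o(1)$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch of Theorem~\ref{thm:lower}]
We choose the query so that the top $k$ entries of a typical row carry a polynomially small share of its mass. The row is lost if one further entry is much heavier than these $k$ entries and much lighter than the whole row. A minimax argument selects the query that makes this most likely. For self-attention, a second moment bound handles the dependence between rows. Appendix~\ref{app:lower} has the full proof.
\end{proof}

{\bf Discussion.} For $k=\lceil n^C\rceil$ and every fixed $\epsilon\in(0,1)$, the two theorems give
\[
\sup_{d\ge1}\ \sup_{q_i\in\R^d}\Pr[\err_i>\epsilon]=n^{-\theta_\mu(C)+o(1)}.
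\]
They also show that $C_\mu$ is the exact threshold for all rows with prescribed queries. For self-attention with sub-Gaussian entries, the threshold lies in $[2\sqrt2-2,\,C_\mu]$, since $2\sqrt2-2$ is the positive root of $C^2=4(1-C)$.

\section{Theoretical Insight III: The Threshold \texorpdfstring{$2\sqrt2-2$}{2sqrt(2)-2}}\label{sec:value}

The two ends of this interval coincide for the standard entry laws.

\begin{theorem}\label{thm:value}
Let $\mu$ be as in (IID).
\begin{itemize}
\item {\bf Part 1.} For all $C\in(0,1)$,
\[
\theta_\mu(C)\le\frac{C^2}{4(1-C)},\qquad\text{and}\qquad C_\mu\ge2\sqrt2-2.
\]
Both are equalities if $\mu$ is Gaussian, Rademacher, or uniform on an interval. Both are strict if the third central moment of $\mu$ is nonzero.
\item {\bf Part 2.} $C_\mu<1$ if and only if $\sup_{t\ne0}H(2t)/H(t)<\infty$.
\item {\bf Part 3.} Suppose $\mu$ has finite support, or is supported on a compact interval with a density between two positive constants. Then $C_\mu<1$, and $\theta_\mu(C)>0$ for every $C\in(0,1)$.
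\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch of Theorem~\ref{thm:value}]
As $t\to0$, $g_t(\lambda)$ tends to its Gaussian value $\lambda(\lambda-1)$. In the other direction, an inequality $t^2\Lambda''(t)\le\kappa H(t)$ gives $G(\lambda)\le(\lambda^\kappa-\lambda)/(\kappa-1)$. The three named laws satisfy it with $\kappa=2$. Appendix~\ref{app:value} has the full proof, and that of the next corollary.
\end{proof}

\begin{corollary}[Output error]\label{cor:output}
Assume (IID) with $\mu$ sub-Gaussian, and mask the diagonal. Suppose $\|W_V\|_F^2/\|W_V\|^2=\omega(\log n)$. Scale $W_V$ so that a centered row of $V$ has expected squared norm $1$. With probability $1-o(1)$, uniformly in $i$,
\[
\err_i^2-o(1)\le\|(\Delta V)_{i,*}\|_2^2\le2\,\err_i+o(1).
\]
\end{corollary}

{\bf Discussion.} In the setting of the corollary, take Gaussian, Rademacher or uniform entries and $d\ge4\lceil\log^3n\rceil$. If $C>2\sqrt2-2$, then for any $W$, all rows of the sparse output have vanishing error with high probability. If $C<2\sqrt2-2$, then for some $W$, polynomially many output rows have error at least $1-o(1)$.

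\section{Theoretical Insight IV: With Bounded Weights, the Error of a Row Does Not Depend on \texorpdfstring{$n$}{n}}\label{sec:bounded}

We now return to the model of \cite{dsxy24}: unmasked self-attention under (BD), where the tokens may have different laws. Let $R:=B^2\|W\|_F$ and
\[
\sigma_i:=B\|q_i\|_2\le\sqrt d\,R,\qquad \omega_i:=\max_j\E[s_{ij}\mid x_i]-\min_j\E[s_{ij}\mid x_i].
\]
The analysis of \cite{dsxy24} treats the factor $\sqrt d$ and the mean terms as constants. We keep them explicit.

\begin{theorem}\label{thm:bounded}
Assume (BD). Fix a row $i$ and $\delta\in(0,0.1)$.
\begin{itemize}
\item {\bf Part 1.} With probability at least $1-\delta$, row $i$ of $D^{-1}A$ is $(\epsilon,k)$-sparse for
\[
\epsilon=n^{-1}\exp\big(\omega_i+4\sigma_i\sqrt{\log(n/(k\delta))}\big).
\]
\item {\bf Part 2.} With probability at least $1-\delta$,
\[
\|\Delta_{i,*}\|_\infty\le k^{-1}\exp\big(\omega_i+6\sigma_i\sqrt{\log(k/\delta)}\big).
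\]
\item {\bf Part 3.} If the entries of $X$ are centered, then with probability at least $1-2\delta$,
\[
\err_i\le(k-1)^{-1}\exp\big(18R\sqrt{\log(1/\delta)\log(k/\delta)}\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch of Theorem~\ref{thm:bounded}]
Part 1 counts the large scores. For Parts 2 and 3, we bound the gap between the largest and the $k$-th largest score directly. A sum of bounded independent terms that reaches a level is unlikely to exceed it by much, however high that level is. Appendix~\ref{app:bounded} has the full proof, and that of the next proposition.
\end{proof}

{\bf Discussion.} Replacing $\delta$ by $\delta/n$ in Part 2 recovers a bound of the form of Eq.~\eqref{eq:source} for all rows. Part 3 involves neither $n$ nor $d$. For centered entries and bounded $R$, it shows that any window $k\to\infty$ makes $\err_i$ vanish on all but a vanishing fraction of the rows.

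The following examples show that a larger window is needed for all rows together. They also show that Theorem~\ref{thm:upper} extends neither to the whole model (BD) nor to the diagonal in high dimension.

\begin{proposition}\label{pro:examples}
Each of the following holds with probability $1-o(1)$.
\begin{itemize}
\item {\bf Part 1.} Let $r=\lfloor\frac12\log_2n\rfloor$ and $k\le e^{R\sqrt r}\le n/4$. For a suitable centered input satisfying (BD) with $d=r+1$, and a suitable $W$ with $B^2\|W\|_F=R$, we have $\max_i\err_i\ge1/4$.
\item {\bf Part 2.} For Rademacher entries, $d=\omega(\log n)$, $k=\lceil n^C\rceil$ with $C\in(0,1)$, and a suitable $W$, we have $\min_i\Delta_{i,i}=1-o(1)$.
\end{itemize}
\end{proposition}

\section{Conclusion and Future Discussion}

For inputs with i.i.d.\ entries, the bound on the weights in the $n^C$-sparsity theorem can be replaced by a sharp condition on $C$ that depends only on the entry law.

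{\bf Takeaway 1: One window serves every temperature.} Above the critical exponent, every row has either a small peak off the diagonal or a small tail. Either one makes $\err_i$ small.

{\bf Takeaway 2: A few rows determine the window.} For Gaussian entries, any $C>0$ handles all but a vanishing fraction of the rows. Handling every row in high dimension takes $C\ge2\sqrt2-2$.

Two questions remain open.

{\bf Future Direction 1: Self-attention with other entry laws.} When $C_\mu>2\sqrt2-2$, our matching lower bound uses prescribed queries. We have not determined the threshold when the queries must be linear in tokens with the same entry law.

{\bf Future Direction 2: Rates and the critical case.} We have not optimized the constant $c$ in Theorem~\ref{thm:upper}, and our results do not decide the case $C=C_\mu$.

\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\section{Preliminary}

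\subsection{Notations}

For a score vector $s$, let $Z(s):=\sum_je^{s_j}$, and let $Z_k(s)$ be the sum of the $k$ largest terms. Define
\[
\peak_k(s):=\frac{\max_je^{s_j}}{Z_k(s)},\qquad\tail_k(s):=1-\frac{Z_k(s)}{Z(s)}.
\]
We write $s_{(1)}\ge s_{(2)}\ge\cdots$ for the sorted entries of $s$.

\subsection{Basic Facts}

\begin{lemma}\label{lem:peak_tail}
Let $s$ be row $i$ of the scores, and let $s'$ be $s$ with $s_{ii}$ deleted.
\begin{itemize}
\item {\bf Part 1.} $\|\Delta_{i,*}\|_\infty\le\min\{\peak_k(s),\tail_{k-1}(s')\}$ and $\err_i\le\peak_{k-1}(s')$.
\item {\bf Part 2.} For any score vector $z$ and any window $k\ge1$, $\peak_k(\beta z)$ is nondecreasing and $\tail_k(\beta z)$ is nonincreasing in $\beta>0$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.} If entry $j$ is kept, its error is $\tail_k(s)\,e^{s_j}/Z_k(s)$. If it is dropped, its error is $e^{s_j}/Z(s)$. In both cases,
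\[
|\Delta_{i,j}|\le\min\{e^{s_j}/Z_k(s),\ \tail_k(s)\}.
\]
We have $Z_k(s)\ge e^{s_{ii}}+Z_{k-1}(s')$. Hence $\tail_k(s)\le\tail_{k-1}(s')$, and $e^{s_j}/Z_k(s)\le\peak_{k-1}(s')$ for $j\ne i$.

{\bf Proof of Part 2.} Both claims follow by inspecting the terms in
\[
\frac1{\peak_k(\beta z)}=\sum_{j\le k}e^{-\beta(z_{(1)}-z_{(j)})},\qquad
\frac{\tail_k(\beta z)}{1-\tail_k(\beta z)}=\frac{\sum_{j>k}e^{-\beta(z_{(k)}-z_{(j)})}}{\sum_{j\le k}e^{\beta(z_{(j)}-z_{(k)})}}.\qedhere
\]
\end{proof}

\begin{fact}\label{fac:theta}
Each $g_t$ is smooth on $\R$, with $g_t''>0$, $g_t(1)=0$ and $g_t'(1)=1$. Let $m_2,m_3$ be the second and third central moments of $\mu$. For fixed $\lambda>1$, as $t\to0$,
\begin{align}\label{eq:taylor}
g_t(\lambda)=\lambda(\lambda-1)\Big(1+\frac{m_3}{3m_2}(\lambda-1)t+O(t^2)\Big).
\end{align}
Hence $G(\lambda)\ge\lambda(\lambda-1)$ for $\lambda\ge1$, and $0\le\theta_\mu(C)\le\frac{C^2}{4(1-C)}$. The function $\theta_\mu$ is convex and nondecreasing. It exceeds $1$ for $C>C_\mu$ and is below $1$ for $C<C_\mu$.
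\end{fact}

\begin{proof}
The claims on $g_t$ follow by differentiation and Taylor expansion of $\Lambda$. The upper bound on $\theta_\mu$ follows from
\begin{align}\label{eq:quadratic}
\max_\lambda\{\lambda-1-\rho\lambda(\lambda-1)\}=\frac{(1-\rho)^2}{4\rho},\qquad\text{attained at }\lambda=\frac{1+\rho}{2\rho}.
\end{align}
The function $\theta_\mu$ is a supremum of nondecreasing affine functions, and $\theta_\mu(0)=0$. For $C<C'<C_\mu$, convexity gives $\theta_\mu(C)\le(C/C')\theta_\mu(C')<1$.
\end{proof}

\subsection{Probability Tools}

Besides the inequalities of Markov, Chebyshev and Cantelli, we use the following.

\begin{lemma}[Chernoff and Hoeffding bounds]\label{lem:chernoff}
Let $S$ be a sum of independent variables.
\begin{itemize}
\item Suppose they lie in $[0,1]$. If $\E S\le m$, then $\Pr[S\ge2m]\le e^{-m/3}$. If $\E S\ge m$, then $\Pr[S\le m/2]\le e^{-m/8}$.
\item Suppose they are centered and lie in intervals of lengths $2c_l$, with $\sum_lc_l^2\le\sigma^2$. Then $\E S^2\le\sigma^2$, $\E e^{tS}\le e^{t^2\sigma^2/2}$, and $\Pr[S\ge v]\le e^{-v^2/(2\sigma^2)}$ for $v\ge0$.
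\end{itemize}
\end{lemma}

\begin{lemma}[G\"artner--Ellis theorem, {\cite[Theorem 2.3.6]{dz98}}]\label{lem:ge}
Suppose $L^{-1}\log\E e^{\lambda Y_n}\to\phi(\lambda)$ for every $\lambda\in\R$, where $\phi$ is finite and differentiable. Then $Y_n/L$ satisfies the large deviation principle with speed $L$ and rate function $J(y)=\sup_\lambda\{\lambda y-\phi(\lambda)\}$.
\end{lemma}

\begin{lemma}\label{lem:gram}
Let the entries of $z_1,\dots,z_n$ be i.i.d., centered and sub-Gaussian, with variance $1$. Let $\|U\|_F=1$ and $\zeta\in(0,1)$. For some $c>0$ depending only on the entry law,
\[
\Pr\Big[\max_{j,j'}|\langle U^\top z_j,U^\top z_{j'}\rangle-{\bf 1}_{j=j'}|>\zeta\Big]\le2n^2\exp(-c\zeta^2/\|U\|^2).
\]
\end{lemma}

\begin{proof}
For a vector $z$ with such entries, the Hanson--Wright inequality \cite{rv13} states that
\[
\Pr[|z^\top Mz-\operatorname{tr}M|>\zeta]\le2\exp(-c\min\{\zeta^2/\|M\|_F^2,\ \zeta/\|M\|\}).
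\]
For $j=j'$, take $z=z_j$ and $M=UU^\top$. For $j\ne j'$, take $z=(z_j,z_{j'})$ and let $M$ have the single off-diagonal block $UU^\top$. In both cases $\|M\|_F^2\le\|U\|^2$ and $\|M\|=\|U\|^2$. A union bound finishes the proof.
\end{proof}

\section{Main Result 1: Upper Bound for Arbitrary Weights}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
{\bf Constants.} Since $\theta<\theta_\mu(C)$, there are $\lambda>1$ and $\rho>1-C$ with $\lambda-1-\rho G(\lambda)>\theta$. As $G(\lambda)\ge\lambda-1$, we have $\rho<1$. Set
\[
y:=\frac{1+\theta+\rho G(\lambda)}{\lambda}<1,
\]
and fix $\eta>0$ with $1+\eta<\lambda$ and $(1+\eta)y<1$. All implied constants below depend only on $(\mu,C,\theta)$.

{\bf One row.} Fix $i$ and condition on $x_i$. Let $s$ and $s'$ be as in Lemma~\ref{lem:peak_tail}. Put $N:=n-1$ and $k':=k-1\ge n^C/2$. The $N$ entries of $s'$ are i.i.d.\ copies of a variable $S$ with
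\[
\psi(\beta):=\log\E e^{\beta S}=\sum_l\Lambda(\beta q_{i,l}),\qquad h(\beta):=\beta\psi'(\beta)-\psi(\beta)=\sum_lH(\beta q_{i,l}).
\]
Summing the definition of $G$ over the coordinates gives
\begin{align}\label{eq:tensor}
\psi(\lambda\beta)-\lambda\psi(\beta)\le G(\lambda)h(\beta).
\end{align}
The function $h$ is continuous and $h(0)=0$, so one of the following two cases holds.

{\bf Case 1: $h(\beta)<\rho L$ for all $\beta>0$.} Let $M\le\infty$ be the essential supremum of $S$. Let $P_\beta$ be the law of $S$ tilted by $e^{\beta S}$. Its relative entropy from the law of $S$ is $h(\beta)$. For $z<M$, we have $P_\beta[S>z]\to1$ as $\beta\to\infty$, and the data processing inequality gives
\[
\rho L>h(\beta)\ge P_\beta[S>z]\log\frac1{\Pr[S>z]}-\log2.
\]
Thus $\Pr[S>z]\ge n^{-\rho}/2$. Letting $z\uparrow M$ shows that $M<\infty$ and $\Pr[S=M]\ge n^{-\rho}/2$.

By Lemma~\ref{lem:chernoff}, except with probability $\exp(-n^{\Omega(1)})$, at least $n^{1-\rho}/8$ entries of $s'$ equal $M$. Also $s_{ii}\le M$, because $x_i$ almost surely lies in the support of the token law. Lemma~\ref{lem:peak_tail} then gives
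\[
\|\Delta_{i,*}\|_\infty\le\peak_k(s)\le\max\{1/k,\ 8n^{\rho-1}\}.
\]

{\bf Case 2: $h(\beta_0)=\rho L$ for some $\beta_0>0$.} For $j\in[n]$, define
\[
Y_j:=\beta_0s_{ij}-\psi(\beta_0),\qquad b_j:=e^{(1+\eta)Y_j},\qquad\beta_1:=(1+\eta)\beta_0.
\]
The numbers $b_j$ are proportional to $e^{\beta_1s_{ij}}$. For $j\ne i$, the definitions and Eq.~\eqref{eq:tensor} give
\begin{align}\label{eq:moments}
\E e^{Y_j}=1,\qquad\E[Y_je^{Y_j}]=\rho L,\qquad\E e^{\lambda Y_j}\le n^{\rho G(\lambda)}=n^{\lambda y-1-\theta}.
\end{align}

\emph{Step 1: the discarded mass.} Let $\tau:=2N/k'\le4n^{1-C}$. The sum $\sum_{j\ne i}\min\{e^{Y_j}/\tau,1\}$ has mean at most $k'/2$. It is therefore smaller than $k'$, except with probability $e^{-k'/6}$. On this event fewer than $k'$ indices $j\ne i$ have $e^{Y_j}\ge\tau$. So the sum of $b_j$ over the entries of $s'$ outside its top $k'$ is at most
\[
\tau^\eta\sum_{j\ne i:\ e^{Y_j}<\tau}e^{Y_j}\le\tau^{1+\eta}k'=2N\tau^\eta.
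\]

\emph{Step 2: the total mass.} For $j\ne i$ and large $n$,
\begin{align*}
\E[b_j{\bf 1}_{Y_j\le yL}]
&\ge\E[e^{Y_j}e^{\eta Y_j}]-n^{-(\lambda-1-\eta)y}\,\E e^{\lambda Y_j}\\
&\ge n^{\eta\rho}-n^{(1+\eta)y-1-\theta}\\
&\ge n^{\eta\rho}/2,
\end{align*}
where the first step uses $\lambda>1+\eta$, the second uses Jensen's inequality under the density $e^{Y_j}$ together with Eq.~\eqref{eq:moments}, and the third uses $(1+\eta)y<1$. The variables $b_j{\bf 1}_{Y_j\le yL}/n$ lie in $[0,1]$. By Lemma~\ref{lem:chernoff}, $\sum_{j\ne i}b_j\ge Nn^{\eta\rho}/4$, except with probability $\exp(-n^{\eta\rho}/32)$.

\emph{Step 3: return to the true scale.} Suppose the events of Steps 1 and 2 hold. Then
\[
\tail_{k'}(\beta_1s')\le8\tau^\eta n^{-\eta\rho}=O(n^{-\eta(\rho-1+C)}).
\]
For large $n$, the $k'$ largest $b_j$ with $j\ne i$ therefore sum to at least $Nn^{\eta\rho}/8$. On the other hand, $Y_j\le yL$ implies $b_j\le n$. Both parts of Lemma~\ref{lem:peak_tail} now give the following.
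\begin{itemize}
\item[(a)] If $\beta_1\le1$, then $\|\Delta_{i,*}\|_\infty\le\tail_{k'}(\beta_1s')=O(n^{-\eta(\rho-1+C)})$.
\item[(b)] If $\beta_1>1$ and $Y_j\le yL$ for all $j\ne i$, then $\err_i\le\peak_{k'}(\beta_1s')\le16n^{-\eta\rho}$.
\item[(c)] If $\beta_1>1$ and $Y_j\le yL$ for all $j\in[n]$, then $\|\Delta_{i,*}\|_\infty\le\peak_k(\beta_1s)\le16n^{-\eta\rho}$.
\end{itemize}

Take $c:=\frac12\min\{C,\,1-\rho,\,\eta(\rho-1+C)\}$. For large $n$, all the error bounds above are at most $n^{-c}$. The exceptional events of Case 1 and of Steps 1 and 2, taken over all rows, have total probability at most $n\exp(-n^{\Omega(1)})\le n^{-\theta}$. It remains to check the conditions $Y_j\le yL$.

{\bf Proof of Part 1.} By Eq.~\eqref{eq:moments} and Markov's inequality, $\Pr[Y_j>yL]\le n^{-1-\theta}$ for $j\ne i$. A union bound over $j$, followed by averaging over $x_i$, gives $\Pr[\err_i>n^{-c}]\le2n^{-\theta}$.

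{\bf Proof of Part 2.} Let $\Lambda^*(z):=\sup_t\{tz-\Lambda(t)\}$ and $\xi\sim\mu$. We first recall a standard moment bound for $\Lambda^*(\xi)$; see \cite{dz98}. Write $F(z):=\Pr[\xi\ge z]$. For $z\ge\E\xi$, the exponential Markov inequality gives $F(z)\le e^{-\Lambda^*(z)}$. Also $\Pr[F(\xi)\le u]\le u$ for all $u\ge0$. Arguing in the same way below the mean, we get $\Pr[\Lambda^*(\xi)>v]\le2e^{-v}$. Integration gives
\[
\E e^{(1-a)\Lambda^*(\xi)}\le1+\frac{2(1-a)}{a}\le\frac2a\qquad(0<a\le1).
\]
With $a:=\alpha/(1+\theta)$, Markov's inequality and a union bound give
\[
\Pr\Big[\max_j\sum_l\Lambda^*(X_{j,l})>(1+\theta)L\Big]\le n\,(2/a)^{\alpha L}\,n^{-(1-a)(1+\theta)}=n^{-\gamma}.
\]
Outside this event, for every row in Case 2 and every $j\in[n]$, including $j=i$,
\begin{align*}
\lambda Y_j&=\big(\lambda\beta_0s_{ij}-\psi(\lambda\beta_0)\big)+\big(\psi(\lambda\beta_0)-\lambda\psi(\beta_0)\big)\\
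&\le\sum_l\Lambda^*(X_{j,l})+\rho G(\lambda)L\ \le\ \lambda yL,
\end{align*}
where the second step uses the definition of $\Lambda^*$ and Eq.~\eqref{eq:tensor}. So (a) or (c) applies to each such row. The total failure probability is at most $n^{-\gamma}+n^{-\theta}\le2n^{-\gamma}$.
\end{proof}

\section{Main Result 2: Matching Lower Bound}\label{app:lower}

Both parts use Lemma~\ref{lem:spike}, which is stated and proved after the main argument. It defines \emph{spikes} and \emph{flat} lists of scores. Softmax is invariant under a common shift of a row, so we may shift the scores freely.

\subsection{Construction of the Queries and Weights}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
{\bf Proof of Part 1.} Let $\mathcal G$ be the set of finite convex combinations of the functions $g_t$. For $g\in\mathcal G$, put
\[
f_g(\lambda):=\lambda-1-(1-C)g(\lambda).
\]
This function is concave, and $f_g(1)=0$. By Eq.~\eqref{eq:taylor}, there is a small $t_0\ne0$ such that $f_0:=f_{g_{t_0}}$ is negative at $2/(1-C)$. Hence $f_0$ is bounded above on $[1,\infty)$ and tends to $-\infty$.

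Choose $\theta'\in(\theta_\mu(C),\theta)$, then $\epsilon\in(0,1)$, and then $\lambda_0>1$, so that
\[
\theta'+\epsilon\sup_{\lambda\ge1}f_0(\lambda)<\theta,\qquad\theta'+\epsilon f_0(\lambda_0)<0.
\]
The map $(\lambda,g)\mapsto f_g(\lambda)$ is continuous and concave in $\lambda$ on the compact interval $[1,\lambda_0]$, and affine in $g$ on a convex set. Under these conditions, the minimax theorem \cite{fan53} gives
\[
\inf_{g\in\mathcal G}\max_{\lambda\in[1,\lambda_0]}f_g(\lambda)=\sup_{\lambda\in[1,\lambda_0]}\inf_{g\in\mathcal G}f_g(\lambda)\le\theta_\mu(C).
\]
Pick $\widetilde g\in\mathcal G$ with $f_{\widetilde g}<\theta'$ on $[1,\lambda_0]$, and set $g:=(1-\epsilon)\widetilde g+\epsilon g_{t_0}$. Then $f_g<\theta$ on $[1,\lambda_0]$ and $f_g(\lambda_0)<0$.

For $\rho$ slightly below $1-C$, both strict inequalities also hold for $f(\lambda):=\lambda-1-\rho g(\lambda)$. The function $f$ is concave, with $f(1)=0$ and $f'(1)=1-\rho>0$. It therefore attains its global maximum $\vartheta<\theta$ in $(1,\lambda_0)$.

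Write $g=\sum_ra_rg_{t_r}$. Let the query $q$ have $\lfloor a_r\rho L/H(t_r)\rfloor$ coordinates equal to $t_r$, for each $r$. Its dimension is $O(L)$. The shifted scores $Y_j:=\langle q,x_j\rangle-\sum_l\Lambda(q_l)$ are i.i.d., and for each fixed $\lambda\in\R$,
\[
\log\E e^{\lambda Y_j}=\sum_lH(q_l)g_{q_l}(\lambda)=\rho Lg(\lambda)+O(1).
\]
So Lemma~\ref{lem:spike} applies. For $j\ne i$, consider the event that $Y_j$ is a spike and the other unmasked scores of the row are flat. These events are disjoint, since a flat list contains no spike. The row is thus lost with probability at least
\[
(n-1)\,n^{-I+o(1)}(1-o(1))\ge n^{-\theta},
\]
because $I<1+\vartheta<1+\theta$.

For the second claim, place $n$ copies of $q$ on disjoint blocks of coordinates. The rows are then independent, and Lemma~\ref{lem:chernoff} applies.

{\bf Proof of Part 2.} Take $g(\lambda):=\lambda(\lambda-1)$, and choose $\rho\in(0,1-C)$ with $\vartheta:=(1-\rho)^2/(4\rho)<\theta$. By Eq.~\eqref{eq:quadratic}, these meet the conditions on $g$ and $\rho$ in Lemma~\ref{lem:spike}. Let $r:=\lceil L^3\rceil$ and $\beta:=\sqrt{2\rho L/r}$. For $l\in[r]$, define
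\[
u_{i,l}:=\frac{X_{i,4l-3}-X_{i,4l-2}}{\sqrt{2m_2}},\qquad v_{i,l}:=\frac{X_{i,4l-1}-X_{i,4l}}{\sqrt{2m_2}}.
\]
All these variables are i.i.d., centered and sub-Gaussian, with variance $1$. Choose $W$ so that $s_{ij}=\beta\langle u_i,v_j\rangle$, and put $Y_{ij}:=s_{ij}-\rho L$.

By the sub-Gaussian tail bound and Lemma~\ref{lem:gram}, with probability $1-o(1)$,
\[
\max_{i,l}|u_{i,l}|\le L^{3/4},\qquad\max_{i,i'}\big|\langle u_i,u_{i'}\rangle/r-{\bf 1}_{i=i'}\big|\le L^{-1/2}.
\]
Condition on any such $u_1,\dots,u_n$. The columns of $(Y_{ij})$ are now i.i.d. We have $\beta|u_{i,l}|=O(L^{-1/4})$, and $\log\E e^{tv_{j,l}}=(1+o(1))t^2/2$ as $t\to0$. Hence, for fixed $\lambda$ and $i\ne i'$,
\begin{align}\label{eq:pair}
\log\E e^{\lambda Y_{ij}}=\rho Lg(\lambda)+o(L),\qquad\log\E e^{\lambda(Y_{ij}+Y_{i'j})}=2\rho Lg(\lambda)+o(L).
\end{align}
The errors are uniform in $i,i'$ and in the conditioning. So Lemma~\ref{lem:spike} applies to every row. Its $o(1)$ terms are uniform as well, since the lemma can be applied along any sequence of rows and conditionings.

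Let $T$ count the pairs $i\ne j$ for which $Y_{ij}$ is a spike. Then $\E T=n^{2-I+o(1)}$, and $2-I>1-\theta>0$. For $i\ne i'$, Eq.~\eqref{eq:pair} gives
\[
\Pr[Y_{ij}\text{ and }Y_{i'j}\text{ are spikes}]\le n^{-2\lambda_1y}\,\E e^{\lambda_1(Y_{ij}+Y_{i'j})}=n^{-2I+o(1)}.
\]
The columns are independent, so
\[
\operatorname{Var}T\le\E T+n^{3-2I+o(1)}=o((\E T)^2).
\]
Thus $T\ge\E T/2$ with probability $1-o(1)$.

The entries of a row are independent. So the expected number of counted spikes for which the rest of the row is not flat is $o(\E T)$. By Markov's inequality, with probability $1-o(1)$ there are at most $\E T/4$ of them. The remaining spikes number at least $\E T/4\ge n^{1-\theta}$. They lie in distinct rows, and each of these rows is lost.
\end{proof}

\subsection{One Spike in a Flat Row}

\begin{lemma}\label{lem:spike}
Suppose that:
\begin{itemize}
\item $C\in(0,1)$, $k\le\lceil n^C\rceil$ and $0<\rho<1-C$.
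\item $g$ is smooth on $\R$, with $g''>0$, $g(1)=0$ and $g'(1)=1$.
\item $\lambda-1-\rho g(\lambda)$ attains its maximum $\vartheta$ at some $\lambda_*>1$.
\item The variables $Y=Y_n$ satisfy $L^{-1}\log\E e^{\lambda Y}\to\rho g(\lambda)$ for every $\lambda\in\R$.
\end{itemize}
Then there are $0<y<y'<1$ and $\lambda_1>1$, depending only on $(C,\rho,g)$, with the following properties. Call a score in $(yL,y'L)$ a \emph{spike}. Call a list $z$ of scores \emph{flat} if $Z_k(z)\le n^y/L$ and $Z(z)\ge Ln^{y'}$.
\begin{itemize}
\item {\bf Part 1.} $Y$ is a spike with probability $n^{-I+o(1)}$, where $I:=\lambda_1y-\rho g(\lambda_1)<1+\vartheta$.
\item {\bf Part 2.} A list of $n-1$ or $n-2$ independent copies of $Y$ is flat with probability $1-o(1)$.
\item {\bf Part 3.} If a row consists of a spike and a flat list, the error at the spike is at least $1-2/L$.
\end{itemize}
\end{lemma}

\begin{proof}
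Since $\rho g'(1)<1-C$, we can fix $p>1$ close enough to $1$ that
\[
a:=\frac{(1-C)(p-1)-\rho g(p)}{p}>0.
\]
Choose $\max\{\rho,1-a\}<y<y'<1$. The function $\rho g'$ increases from $\rho$ to $1$ on $[1,\lambda_*]$. Let $\lambda_1\in(1,\lambda_*)$ solve $\rho g'(\lambda_1)=y$.

{\bf Proof of Part 1.} By Lemma~\ref{lem:ge}, $Y/L$ has a rate function $J$ with
\[
J(\rho g'(\lambda))=\lambda\rho g'(\lambda)-\rho g(\lambda).
\]
So $J$ is continuous and strictly increasing on $[\rho,1]$, with $J(\rho)=\rho$, $J(y)=I$ and $J(1)=1+\vartheta$. Its infimum over both $(y,y')$ and $[y,y']$ equals $I$, which proves the claim.

{\bf Proof of Part 2.} Let $z$ be the list. By the inequalities of H\"older and Jensen,
\[
\E Z_k(z)\le k^{1-1/p}\big(n\,\E e^{pY}\big)^{1/p}\le n^{1-a+o(1)}.
\]
As $y>1-a$, Markov's inequality gives $Z_k(z)\le n^y/L$ with probability $1-o(1)$.

Next, fix $0<\zeta<1-y'$. Since $J(\rho)=\rho$, we have $\Pr[Y>(\rho-\zeta)L]\ge n^{-\rho-o(1)}$. By Lemma~\ref{lem:chernoff}, with probability $1-o(1)$ at least $n^{1-\rho-o(1)}$ entries of $z$ exceed this level. Then $Z(z)\ge n^{1-\zeta-o(1)}\ge Ln^{y'}$.

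{\bf Proof of Part 3.} The spike is the largest score, so it is kept. Its sparse weight is at least $n^y/(n^y+n^y/L)\ge1-1/L$. Its exact weight is at most $n^{y'}/(Ln^{y'})=1/L$.
\end{proof}

\section{Main Result 3: Value of the Exponent}\label{app:value}

\subsection{Bounding \texorpdfstring{$G$}{G}}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Since $H'(t)=t\Lambda''(t)$, the function $u\mapsto H(ut)$ is increasing on $u>0$ for $t\ne0$. The derivative of $\Lambda(ut)/u$ in $u$ is $H(ut)/u^2$, so
\begin{align}\label{eq:integral}
g_t(\lambda)=\lambda\int_1^\lambda\frac{H(ut)}{H(t)}\,\frac{\mathrm du}{u^2}.
\end{align}
Suppose $t^2\Lambda''(t)\le\kappa H(t)$ for all $t$, where $\kappa\ge2$. Then $H(ut)/u^\kappa$ is nonincreasing in $u>0$, and Eq.~\eqref{eq:integral} gives
\begin{align}\label{eq:kappa}
G(\lambda)\le\frac{\lambda^\kappa-\lambda}{\kappa-1}\qquad(\lambda\ge1).
\end{align}

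{\bf Proof of Part 1.} The two inequalities follow from Fact~\ref{fac:theta}.

For equality, note that $G$ is unchanged by an invertible affine map of the entries. Suppose $\mu$ is symmetric and $\Lambda''$ is nonincreasing on $(0,\infty)$. Then
\[
H(t)=\int_0^tu\Lambda''(u)\,\mathrm du\ge t^2\Lambda''(t)/2.
\]
So Eq.~\eqref{eq:kappa} holds with $\kappa=2$, which gives $G(\lambda)=\lambda(\lambda-1)$. Both equalities now follow from Eq.~\eqref{eq:quadratic}. This covers the Gaussian law, for which $\Lambda''$ is constant.

The Rademacher law and the uniform law on $[-1,1]$ are the laws of one coordinate of a uniform unit vector in $\R^p$, for $p=1$ and $p=3$. The monotonicity of $\Lambda''$ for these laws is classical \cite{emn76}, and we include a short proof. The moment generating function $\varphi$ satisfies $\varphi''+(p-1)\varphi'/t=\varphi$. Put $m:=\Lambda'$ and $w:=m/t$. For $t>0$,
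\[
m'=1-m^2-(p-1)w,\qquad m''=-2mm'-(p-1)w',\qquad m''=tw''+2w'.
\]
At a positive zero of $m''$, we have $(p-1)w'=-2mm'$ and $w''=-2w'/t$. Hence, at such a point,
\[
m'''=-2(m')^2-(p-1)w''=-2(m')^2-4mm'/t<0.
\]
The fourth cumulant is $\frac3{p(p+2)}-\frac3{p^2}<0$, so $m''<0$ just to the right of $0$. A first positive zero of $m''$ would have $m'''\ge0$, which is impossible. Thus $\Lambda''=m'$ is decreasing on $(0,\infty)$.

Now suppose $m_3\ne0$. By Eq.~\eqref{eq:taylor}, $G(\lambda)>\lambda(\lambda-1)$ for every $\lambda>1$. The function $\lambda-1-(1-C)G(\lambda)$ is upper semicontinuous, vanishes at $1$, and is negative for $\lambda>1/(1-C)$. Its supremum over $\lambda\ge1$ is therefore attained, and so is strictly below $C^2/(4(1-C))$. In particular, $\theta_\mu(2\sqrt2-2)<1$. A finite convex function is continuous on $(0,1)$, so $C_\mu>2\sqrt2-2$.

{\bf Proof of Part 2.} If $H(2t)/H(t)$ is bounded, then $G(3)<\infty$ by Eq.~\eqref{eq:integral}. Hence $\theta_\mu(C)\ge2-(1-C)G(3)>1$ for $C$ near $1$.

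Conversely, if $C_\mu<1$, then $G(\lambda)<\infty$ for some $\lambda>1$. Restricting the integral in Eq.~\eqref{eq:integral} to $[\sqrt\lambda,\lambda]$ gives
\[
(\sqrt\lambda-1)H(\sqrt\lambda\,t)\le G(\lambda)H(t).
\]
A fixed number of iterations bounds $H(2t)/H(t)$.

{\bf Proof of Part 3.} Let $b$ be the largest point of the support. For $t>0$, put $U:=t(b-\xi)\ge0$. Since $\Lambda''(t)$ is the variance of $\mu_t$,
\[
t^2\Lambda''(t)\le\frac{\E[U^2e^{-U}]}{\E[e^{-U}]}.
\]
For finite support, this is at most $1/\mu(\{b\})$. For a density $f$ on an interval, it is at most $2\sup f/\inf f$, because a standard exponential variable conditioned to lie in $[0,\ell]$ has second moment at most $2$. Negative $t$ is handled in the same way.

Thus $t^2\Lambda''(t)$ is bounded. The ratio $t^2\Lambda''(t)/H(t)$ is continuous and tends to $2$ at $0$, and $H$ is bounded away from zero on $|t|\ge1$. So Eq.~\eqref{eq:kappa} holds for some finite $\kappa$. It gives $G(3)<\infty$, and hence $C_\mu<1$. Its right side vanishes at $\lambda=1$ with derivative $1$. Taking $\lambda$ slightly above $1$ gives $\theta_\mu(C)>0$.
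\end{proof}

\subsection{From Weights to Outputs}

\begin{proof}[Proof of Corollary~\ref{cor:output}]
Let $\overline V:=V-\E V$. The rows of $\Delta$ sum to zero, so $\Delta V=\Delta\overline V$. Apply Lemma~\ref{lem:gram} to the standardized tokens, with $U=\sqrt{m_2}\,W_V$. Since $\|U\|^{-2}=\omega(L)$, there is $\zeta=o(1)$ such that $\|\overline V\,\overline V^\top-I_n\|_\infty\le\zeta$ with probability $1-o(1)$. As $\|\Delta_{i,*}\|_1\le2$, this gives
\[
\big|\,\|(\Delta V)_{i,*}\|_2^2-\|\Delta_{i,*}\|_2^2\,\big|\le\zeta\|\Delta_{i,*}\|_1^2\le4\zeta.
\]
With the diagonal masked, $\err_i^2\le\|\Delta_{i,*}\|_2^2\le\|\Delta_{i,*}\|_1\,\err_i\le2\,\err_i$.
\end{proof}

\section{Main Result 4: Independent Bounded Inputs}\label{app:bounded}

\subsection{Upper Bounds for One Row}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Condition on $x_i$, and let $S_j:=s_{ij}-\E[s_{ij}\mid x_i]$. Then $S_i=0$. For $j\ne i$, $S_j$ is a sum of independent centered terms in intervals of lengths $2B|q_{i,l}|$. The $S_j$ are independent. If $\sigma_i=0$, all scores in the row are zero and the claims are immediate. Otherwise Lemmas~\ref{lem:chernoff} and~\ref{lem:gap} apply with $\sigma=\sigma_i$.

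{\bf Proof of Part 1.} Let $v:=2\sigma_i\sqrt{\log(n/(k\delta))}$. Then
\[
\Pr[S_j>v]\le(k\delta/n)^2\le k\delta/(2n).
\]
By Markov's inequality, at most $k$ of the $S_j$ exceed $v$, except with probability $\delta/2$. By Hoeffding's bound, the average of the $S_j$ is at least $-v$, except with probability $\delta/2$. In that case Jensen's inequality gives
\[
D_{i,i}\ge n\exp\big(\min_j\E[s_{ij}\mid x_i]-v\big).
\]
Every entry with $S_j\le v$ then has attention weight at most $e^{\omega_i+2v}/n$.

{\bf Proof of Part 2.} By Lemma~\ref{lem:peak_tail},
\[
\|\Delta_{i,*}\|_\infty\le\peak_k(s)\le k^{-1}e^{s_{(1)}-s_{(k)}}\le k^{-1}e^{\omega_i+S_{(1)}-S_{(k)}}.
\]
Now apply Lemma~\ref{lem:gap}.

{\bf Proof of Part 3.} Here $s_{ij}=S_j$ for $j\ne i$. Applying Lemmas~\ref{lem:peak_tail} and~\ref{lem:gap} to $s'$ gives, with probability at least $1-\delta$,
\[
\err_i\le\peak_{k-1}(s')\le(k-1)^{-1}\exp\big(6\sigma_i\sqrt{\log(k/\delta)}\big).
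\]
It remains to bound $\sigma_i$ over the randomness of $x_i$. We may assume $W\ne0$. For each nonzero column $w_l$ of $W$, put $\chi_l:=\langle w_l,x_i\rangle/(B\|w_l\|_2)$. Then $\E e^{t\chi_l}\le e^{t^2/2}$. Averaging over $t\sim\mathcal N(0,1/2)$ gives $\E e^{\chi_l^2/4}\le\sqrt2$.

The quantity $\sigma_i^2/R^2$ is a convex combination of the $\chi_l^2$. By Jensen's inequality, $\E\exp(\sigma_i^2/(4R^2))\le\sqrt2$. So with probability at least $1-\delta$,
\[
\sigma_i\le2R\sqrt{\log(\sqrt2/\delta)}\le3R\sqrt{\log(1/\delta)}.\qedhere
\]
\end{proof}

\subsection{Two Examples}

\begin{proof}[Proof of Proposition~\ref{pro:examples}]
{\bf Proof of Part 1.} Take $B=1$. Let the first $r$ columns of $X$ and the entry $X_{1,d}$ be independent Rademacher variables. Let the rest of column $d$ be zero. Put $W:=\frac R{\sqrt r}\sum_{l\le r}e_le_d^\top$, so that $\|W\|_F=R$.

With probability $1-(1-2^{-r})^{n-1}=1-o(1)$, some row $i\ne1$ has its first $r$ entries equal to $X_{1,d}$. For this row, $A_{i,*}=(a,1,\dots,1)$ with $a:=e^{R\sqrt r}$. Therefore
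\[
\Delta_{i,1}=\frac a{a+k-1}-\frac a{a+n-1}\ge\frac12-\frac14.
\]

{\bf Proof of Part 2.} Fix $y\in(C,1)$, and let $W:=(yL/d)I_d$. Then $A_{i,i}=n^y$. By Hoeffding's bound, with probability at least $1-2/n$, all off-diagonal scores satisfy $|s_{ij}|\le yL\sqrt{6L/d}=o(L)$. Each diagonal entry then has sparse weight at least $1-n^{C-y+o(1)}$ and exact weight at most $n^{y-1+o(1)}$.
\end{proof}

\subsection{The Gap Between Top Scores}

\begin{lemma}\label{lem:gap}
Suppose that:
\begin{itemize}
\item $S_1,\dots,S_N$ are independent, $1\le k\le N$, $\sigma>0$ and $\delta\in(0,0.1)$.
\item Each $S_j$ is a finite sum of independent centered terms that lie in intervals of lengths $2c_l$, with $\sum_lc_l^2\le\sigma^2$.
\end{itemize}
Then $S_{(1)}-S_{(k)}\le6\sigma\sqrt{\log(k/\delta)}$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
{\bf A tail ratio bound.} Fix $j$, $t\ge-\sigma$ and $v\ge0$. Let $E$ be the event that some partial sum of $S_j$, possibly the empty one, is at least $t+\sigma$. Each term is at most $2\sigma$. So the first such partial sum lies in $[t+\sigma,t+3\sigma]$.

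Condition on the terms up to that point. The sum of the remaining terms is at least $-\sigma$ with probability at least $1/2$, by Cantelli's inequality. It is at least $v$ with probability at most $e^{-v^2/(2\sigma^2)}$, by Hoeffding's bound. Hence
\begin{align}\label{eq:ratio}
\Pr[S_j\ge t+3\sigma+v]\le e^{-v^2/(2\sigma^2)}\Pr[E]\le2e^{-v^2/(2\sigma^2)}\Pr[S_j\ge t].
\end{align}

{\bf The gap.} Let $K:=8k/\delta$ and $v:=\sigma\sqrt{2\log(4K/\delta)}$. Since $\delta<0.1$, we have $3\sigma<v\le3\sigma\sqrt{\log(k/\delta)}$. It suffices to bound the gap by $2v$.

If $N\le2K$, then Hoeffding's bound gives $\max_j|S_j|\le v$, except with probability $2N\delta/(4K)\le\delta$.

If $N>2K$, let $\nu(t):=\sum_j\Pr[S_j\ge t]$ and $t_*:=\sup\{t:\nu(t)\ge K\}$. Cantelli's inequality gives $\nu(-\sigma)\ge N/2>K$, so $t_*\ge-\sigma$. By left continuity, $\nu(t_*)\ge K\ge2k$. The number of $j$ with $S_j\ge t_*$ has variance at most its mean. Chebyshev's inequality therefore gives
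\[
\Pr[S_{(k)}<t_*]\le4/K\le\delta/2.
\]
Finally, take $t:=t_*+v-3\sigma>t_*$, so that $\nu(t)<K$. Summing Eq.~\eqref{eq:ratio} over $j$ gives
\[
\Pr[S_{(1)}\ge t_*+2v]\le2Ke^{-v^2/(2\sigma^2)}=\delta/2.\qedhere
\]
\end{proof}

\begin{thebibliography}{DSXY24}

\bibitem[CD18]{cd18}
S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. \emph{Annals of Applied Probability}, 28(2), 2018.

\bibitem[CGRS19]{cgrs19}
R.~Child, S.~Gray, A.~Radford and I.~Sutskever. Generating long sequences with sparse transformers. arXiv:1904.10509, 2019.

\bibitem[Der81]{der81}
B.~Derrida. Random-energy model: An exactly solvable model of disordered systems. \emph{Physical Review B}, 24, 1981.

\bibitem[DSXY24]{dsxy24}
Y.~Deng, Z.~Song, J.~Xiong and C.~Yang. How sparse attention approximates exact attention? Your attention is naturally $n^C$-sparse. arXiv:2404.02690, 2024.

\bibitem[DZ98]{dz98}
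A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Second edition, Springer, 1998.

\bibitem[EMN76]{emn76}
R.~S. Ellis, J.~L. Monroe and C.~M. Newman. The GHS and other correlation inequalities for a class of even ferromagnets. \emph{Communications in Mathematical Physics}, 46, 1976.

\bibitem[Fan53]{fan53}
K.~Fan. Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, 39, 1953.

\bibitem[GG25]{gg25}
A.~Giorlandino and S.~Goldt. Two failure modes of deep transformers and how to avoid them: A unified theory of signal propagation at initialisation. arXiv:2505.24333, 2025.

\bibitem[HJ74]{hj74}
J.~Hoffmann-J{\o}rgensen. Sums of independent Banach space valued random variables. \emph{Studia Mathematica}, 52, 1974.

\bibitem[KKL20]{kkl20}
N.~Kitaev, {\L}.~Kaiser and A.~Levskaya. Reformer: The efficient transformer. In \emph{ICLR}, 2020.

\bibitem[Li26]{li26}
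R.~Li. Certified sparse attention via perturbed retrieval. arXiv:2610.24991, 2026.

\bibitem[RV13]{rv13}
M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability}, 18, 2013.

\bibitem[TDT+25]{tdt25}
G.~Tzachristas, L.~Deng, I.~Tzachristas, G.~Zhang and R.~Chen. A mathematical theory of top-$k$ sparse attention via total variation distance. arXiv:2512.07647, 2025.

\bibitem[VSP+17]{vsp17}
A.~Vaswani, N.~Shazeer, N.~Parmar, J.~Uszkoreit, L.~Jones, A.~N. Gomez, {\L}.~Kaiser and I.~Polosukhin. Attention is all you need. In \emph{NeurIPS}, 2017.

\bibitem[Yan26]{yan26}
N.~Yang. Gaussian self-attention at long contexts: Sharp rates, score rank, and causal masks. arXiv:2611.40895, 2026.

\bibitem[YL26]{yl26}
C.~Yang and X.~Li. Beyond sparse weights: When is attention compressible? arXiv:2608.21541, 2026.

\end{thebibliography}

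\end{document}
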